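# Logarithmic Regret in Multi-model Reinforcement Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the policy-regret bound $\mathcal O(d_\mathrm{u}(\ln N+\ln m)/\Delta)$ of Muehlebach, He and Jordan for posterior sampling over $m$ nonlinear candidate models. We prove their theorem as stated, with smaller constants, in a few lines, and likewise its two versions for infinite classes of Lipschitz models. The proof is this short because the published excitation assumption requires a bounded quantity to dominate an unbounded one, which excludes every model but the true one.

We therefore also prove logarithmic regret for finite classes under a weaker assumption that can be met, even when the wrong policies destabilize the system. This proof is elementary too: a large state forces a large prediction error on every wrong model, and the Hedge potential bounds the errors of the sampled models by a multiple of $\ln m$. It uses unnormalized prediction errors and a flatter excitation schedule. Two scalar examples show that the rate fails if either change is omitted.

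## 1 Introduction

In online reinforcement learning, a decision-maker must identify a dynamical system while controlling it along a single trajectory. A wrong decision has an immediate cost, and it may also leave the state far from where it should be. Muehlebach, He and Jordan (2026), henceforth MHJ, study a natural strategy for this problem: draw a model with exponential weights, apply its policy for $M$ steps with added Gaussian excitation, and repeat.

They treat three settings. The central one has $m$ candidate models, and the regret over $N$ steps is $\mathcal O(d_\mathrm{u}(\ln N+\ln m)/\Delta)$. Here $d_\mathrm{u}$ is the input dimension and $\Delta$ measures the separation between models. The other two settings, bounded subsets of a normed space and parametric families, are reduced to the first.

This article makes three contributions.

- We prove the three published bounds by a single telescoping sum, after showing that the published excitation assumption leaves no wrong model to draw.
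- We prove regret logarithmic in $N$ and $m$ when that assumption is imposed only up to a fixed noise level. Wrong models and destabilizing policies are then allowed.
- We show that, under this weaker assumption, both the normalization of the prediction error and the published excitation schedule must be changed.

The closest work is MHJ, and we know of no later proof or correction. Their argument combines Hölder's inequality, a Poissonian inequality, a growth lemma for the cost-to-go $V$, and a Lyapunov recursion with time-varying coefficients. Between their equations (5) and (6), the mean of $V(x_k)$ given that a wrong model is drawn is replaced by its unconditional mean. This step is not justified, since the state and the draw depend on the same past. Our proofs use no such recursion. We keep from MHJ the comparison of each weight with that of the true model, and the Gaussian moment computation. Our bound (3) also appears there in essence, where it is used for concentration.

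We borrow two further ideas. Bounding the state by a prediction error is the detectability principle of supervisory control (Hespanha and Morse, 1999). There it concerns the model in use, whereas we derive it from excitation for every wrong model. To sum the errors we use the Hedge potential (Cesa-Bianchi and Lugosi, 2006) one step ahead, as in the be-the-leader argument (Kalai and Vempala, 2005). We combine it with the exponential-moment method for tempered posteriors (Zhang, 2006).

Recent work on switching control gives guarantees of other kinds. Sun and Jadbabaie (2026a,b) prove high-probability identification and finite gain for partially observed linear systems. Nakamura, Ito and Ishii (2026) obtain regret $\mathcal O(\sqrt{N\ln m})$ with known dynamics and stabilizing candidates.

Sec. 2 states the problem and the results, Sec. 3 proves the regret bounds, and Sec. 4 concludes. The two examples are in App. A.

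## 2 Problem formulation and summary

The state $x_k\in\mathbb R^{d_\mathrm{x}}$ and the input $u_k\in\mathbb R^{d_\mathrm{u}}$ satisfy
$$x_{k+1}=f(z_k)+n_k,\qquad z_k=(x_k,u_k),\qquad x_1=0,$$
with independent $n_k\sim\mathcal N(0,\sigma^2I)$. The unknown $f$ belongs to a known class $F$, and each model in $F$ comes with a feedback policy. The policy of $f$ is $\mu$, and $\gamma\ge0$ is its long-run average cost for the stage cost $l\ge0$. The policy regret is
$$R_N=\sum_{k=1}^N\mathrm E[l(z_k)]-N\gamma .$$

There are three settings.

- **S1.** $F=\{f^1,\dots,f^m\}$ consists of distinct models with policies $\mu^i$, and $f=f^{i^*}$.
- **S2.** $F$ is a bounded subset of a normed space, with packing number $m(\epsilon)$.
- **S3.** $F=\{f_\theta:\theta\in\Omega\}$, where $\Omega$ lies in the unit ball of $\mathbb R^p$ and $f=f_0$.

All candidates are $L$-Lipschitz. MHJ state this for S1 and use it in all three settings, through their step size and their Lemma C.2.

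> **Algorithm 1** (MHJ, setting S1). Divide time into blocks of $M$ steps. At the first step $k$ of a block, draw $i_k=i$ with probability proportional to $\exp(-\eta s_k^i)$, where
> $$s_k^i=\sum_{t<k}\frac{|x_{t+1}-f^i(z_t)|^2}{1+|z_t|^2/b^2}.$$
> Keep this index throughout the block. Apply $u_k=\mu^{i_k}(x_k)+n_{\mathrm uk}$, with independent $n_{\mathrm uk}\sim\mathcal N(0,\sigma_{\mathrm uk}^2I)$.

We call $s_k^i$ the *normalized* score. Omitting the denominators gives the *plain* score, a variant that MHJ also consider. Their algorithms for S2 and S3 differ only in drawing from an $\epsilon$-packing of $F$ or from $\Omega$. The published variances are
$$\sigma_{\mathrm uk}^2=\frac{4}{\eta\Delta M}\Big(\frac2j+\frac{\ln m}{j^2}\Big),\qquad j=\lceil k/M\rceil. \tag{1}$$

The assumptions and their constants are given in Sec. 3. The excitation condition, Ass. 3$(\bar\sigma)$, is required for noise levels up to $\bar\sigma$. The published condition is Ass. 3$(\infty)$.

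**Theorem 2.1 (S1).** *Let Ass. 1, 2 and 3$(\infty)$ hold. For all $\eta>0$ and $N\ge1$, Alg. 1 with the variances (1) satisfies*
$$R_N\le V(0)+\frac{8L_\mathrm{u}d_\mathrm{u}}{\eta\Delta}\,(1+\ln N+\ln m).$$

This implies Thms. 2.1 and 3.2 of MHJ. Their bound is $c_{r1}+c_{r2}d_\mathrm{u}(M\ln m+\ln N)/\Delta$, with $c_{r2}\ge8L_\mathrm{u}/\eta$ and $c_{r1}\ge c_\mathrm{o}+c_{r2}d_\mathrm{u}/\Delta$. Their constant $c_\mathrm{o}$ is at least $V(0)$ by construction.

**Theorem 2.2 (S2, S3).** *Let the assumptions of Sec. 3.2 hold, and let $\epsilon>0$. Put $\Lambda=\ln m(\epsilon)$ in S2 and $\Lambda=p$ in S3. Use the variances (1) with $(c_\mathrm{e}\epsilon^2,\Lambda)$ in place of $(\Delta,\ln m)$. Then*
$$R_N\le V(0)+L_\mu N\epsilon^2+\frac{8L_\mathrm{u}d_\mathrm{u}}{\eta c_\mathrm{e}\epsilon^2}\,(1+\ln N+\Lambda).$$

Since $1+\ln N\le3\ln N$ for $N\ge2$, this implies their Thm. D.2. With their choice of $\epsilon$, it also gives the bound $\mathcal O(\sqrt{d_\mathrm{u}N(p+\ln N)})$ of their Thm. E.1. These are the precise forms of their Thms. 2.2 and 2.3.

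The hypotheses of these theorems force $F=\{f\}$. The next theorem applies when there is something to learn.

**Theorem 2.3 (S1, bounded excitation).** *Let $m\ge2$, and let Ass. 1, 2 and 3$(\bar\sigma)$ hold for some finite $\bar\sigma$. With the plain score and the tuning (4), Alg. 1 satisfies, for all $N\ge2$,*
$$R_N\le V(0)+\frac{16L_\mathrm{u}d_\mathrm{u}\ln N+c\,(1+\ln m)}{\eta\Delta}.$$
*The constant $c$ is given in (8) and involves neither $N$ nor $m$.*

Neither departure from the published tuning can be omitted.

**Proposition 2.4.** *Fix $\eta>0$ and $b\ge1$. In each of the following cases there are scalar problems, indexed by $m$, that satisfy Ass. 1, 2 and 3$(1)$ with constants independent of $m$, and for which $\max_{N\le m}R_N\ge m^\alpha$ for some $\alpha>0$ and all large $m$:*

*(a) Alg. 1 uses the normalized score and any deterministic variances;*

*(b) Alg. 1 uses the plain score and the variances (1).*

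In particular, the published bound becomes false if its excitation assumption is merely restricted to bounded noise levels.

## 3 Analysis

### 3.1 Finite model set-up

**Assumption 1** (Bellman-type inequality). There are a function $V\ge0$ and a constant $L_\mathrm{u}\ge0$ such that, for all $x$ and $\sigma_\mathrm{u}$,
$$\mathrm E[l(x,u)+V(f(x,u)+n)]\le V(x)+\gamma+L_\mathrm{u}d_\mathrm{u}\sigma_\mathrm{u}^2 ,$$
where $u\sim\mathcal N(\mu(x),\sigma_\mathrm{u}^2I)$ and $n\sim\mathcal N(0,\sigma^2I)$ are independent.

**Assumption 2.** The policies are $L_\mu$-Lipschitz, and $l$ and $V$ grow at most quadratically.

MHJ assume more, namely that $l$ and $V$ are smooth and that $V$ has a quadratic lower bound. Under Ass. 2, the states and costs have finite moments of all orders.

Write $g^i=f^i-f$ and $h^i(z)=|g^i(z)|/\sqrt{1+|z|^2/b^2}$.

**Assumption 3$(\bar\sigma)$** (persistence of excitation). There are an integer $M\ge1$ and constants $\Delta,b>0$ with the following property. Run the true system from any state, under any one policy $\mu^q$, with any finite excitation level $0<\sigma_\mathrm{u}\le\bar\sigma$. Then
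$$\frac1M\sum_{k=1}^M\mathrm E[h^i(z_k)^2]\ge\Delta\sigma_\mathrm{u}^2\qquad\text{for all } i\ne i^*. \tag{2}$$

Fix $H\ge0$ with $H^2\ge|g^i(0)|^2+b^2\operatorname{Lip}(g^i)^2$ for all $i$. Since $|g^i(z)|\le|g^i(0)|+\operatorname{Lip}(g^i)|z|$, the Cauchy–Schwarz inequality gives
$$h^i(z)\le H\qquad\text{for all } z. \tag{3}$$

**Lemma 3.1.** *Under Ass. 1 and 2,*
$$R_N\le V(0)+L_\mathrm{u}d_\mathrm{u}\sum_{k=1}^N\sigma_{\mathrm uk}^2+\sum_{k=1}^N\mathrm E\big[(l(z_k)+V(x_{k+1}))\,\mathbf 1_{i_k\ne i^*}\big].$$

*Proof.* Consider $l(z_k)+V(x_{k+1})-V(x_k)-\gamma$. If $i_k=i^*$, its mean given $x_k$ and $i_k$ is at most $L_\mathrm{u}d_\mathrm{u}\sigma_{\mathrm uk}^2$. Otherwise, discard the nonpositive part $-V(x_k)-\gamma$. Take expectations, sum over $k$, and use $V(x_{N+1})\ge0$. ∎

**Proof of Thm. 2.1.** If some $i\ne i^*$ existed, (2) and (3) would give $\Delta\sigma_\mathrm{u}^2\le H^2$ for every $\sigma_\mathrm{u}>0$, which is impossible. So the last sum in Lemma 3.1 vanishes. It remains to note that
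$$\sum_{k=1}^N\sigma_{\mathrm uk}^2\le\frac4{\eta\Delta}\sum_{j=1}^N\Big(\frac2j+\frac{\ln m}{j^2}\Big)\le\frac8{\eta\Delta}(1+\ln N+\ln m).\qquad∎$$

Assuming (2) only at the levels (1) would not remove the degeneracy. MHJ derive their step size $\eta\le1/(2ML^2b^2)$ for models that agree at the origin, where we may take $H=2Lb$. The first block would then already require $H^2\ge\Delta\sigma_{\mathrm u1}^2\ge8/(\eta M)\ge4H^2$.

### 3.2 Infinite cardinality and parametric models

In S2 and S3, MHJ keep their version of Ass. 2 and adapt the other two assumptions (their Ass. 4–7). We need only the following consequences.

- Inequality (2) holds for each candidate, with no upper limit on $\sigma_\mathrm{u}$. The constant $\Delta$ is replaced by $c_\mathrm{e}\|\bar f-f\|^2$ for $\bar f$ in S2, and by $c_\mathrm{e}|\theta|^2$ for $f_\theta$ in S3, where $c_\mathrm{e}>0$.
- For every sufficiently small $\xi>0$, Ass. 1 holds with $\gamma+L_\mu\xi^2$ in place of $\gamma$. We fix such a $\xi\le\epsilon$ and the corresponding $V$.

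**Proof of Thm. 2.2.** For each candidate, the left side of (2) is bounded as in (3). Letting $\sigma_\mathrm{u}\to\infty$ gives $\bar f=f$ in S2 and $\theta=0$ in S3. So only $\mu$ is ever applied. Use Lemma 3.1 with $\gamma+L_\mu\xi^2$ in place of $\gamma$, and sum the variances as above. ∎

### 3.3 Bounded excitation

We now work under the hypotheses of Thm. 2.3. Use the plain score and choose
$$\eta\le\min\Big\{\frac1{4M\sigma^2},\frac2{MH^2}\Big\},\qquad \sigma_{\mathrm uk}^2=\frac{\bar\sigma^2\,\tau}{\tau+(\lceil k/M\rceil-J)_+}, \tag{4}$$
where
$$\tau=\frac{16}{\eta M\Delta\bar\sigma^2},\qquad J=\Big\lceil\frac{\tau\ln m}4\Big\rceil .$$
For $H=2Lb$, this is the published step-size condition. The variance stays at $\bar\sigma^2$ for $J$ blocks and then decays like $1/k$. By (2) and (3), the ratio $\kappa=H^2/(\Delta\bar\sigma^2)$ is at least one, and hence $\tau\ge8$.

Let $y_j$ be the first state of block $j$ and $q_j$ the index drawn for that block. Let $\mathrm E_j$ denote expectation given the history up to and including this draw. The excess loss of model $i$ at time $k$ is
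$$e_k^i=|x_{k+1}-f^i(z_k)|^2-|n_k|^2=|g^i(z_k)|^2-2n_k^\top g^i(z_k).$$
With $k$ ranging over block $j$, define
$$D_j^i=\sum_k e_k^i,\qquad I_j^i=\sum_k|g^i(z_k)|^2,\qquad w_j^i=\exp\Big(-\eta\sum_{t<j}D_t^i\Big),\qquad Z_j=\sum_iw_j^i .$$
The algorithm draws $q_j=i$ with probability $p_j^i=w_j^i/Z_j$. We have $Z_1=m$, and $Z_j\ge w_j^{i^*}=1$. For $0\le\lambda\le1/(4\sigma^2)$, the Gaussian moment generating function gives
$$\mathrm E\big[\exp(-\lambda e_k^i)\mid\text{history up to }z_k\big]=e^{-(\lambda-2\lambda^2\sigma^2)|g^i(z_k)|^2}\le e^{-\lambda|g^i(z_k)|^2/2}. \tag{5}$$

We first show that wrong draws are rare.

**Proposition 3.2.** $\displaystyle\sum_{j\ge1}\Pr(q_j\ne i^*)^{1/2}\le2\tau(1+\ln m)$.

*Proof.* Let $i\ne i^*$. Convexity of the exponential, (5) with $\lambda=\eta M$, and $|g^i|\ge h^i$ give
$$\mathrm E_je^{-\eta D_j^i}\le\frac1M\sum_k\mathrm E_j\exp(-\eta Me_k^i)\le\frac1M\sum_k\mathrm E_je^{-\eta Mh^i(z_k)^2/2}.$$
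By (3) and (4), the last exponent lies in $[-1,0]$. Using $e^{-s}\le1-s/2$ on $[0,1]$ and then (2), we obtain
$$\mathrm E_je^{-\eta D_j^i}\le1-\frac4{\tau+(j-J)_+}.$$
Since $p_j^i\le w_j^i$ and $1-4s\le(1-s)^4$, it follows for $t\ge0$ that
$$\Pr(q_{J+t+1}\ne i^*)\le me^{-4J/\tau}\prod_{r=1}^t\Big(1-\frac1{\tau+r}\Big)^4\le\Big(\frac\tau{\tau+t}\Big)^4 .$$
The sum of the square roots is therefore at most $J+1+\tau\le2\tau(1+\ln m)$. ∎

A rare draw can still be expensive if it occurs at a large state. The next two lemmas deal with this. The first says that the sampled models fit the preceding blocks well.

**Lemma 3.3.** $\displaystyle\sum_{j\ge1}\mathrm E\big[I_j^{q_{j+1}}\big]\le\frac{2\ln m}\eta$.

*Proof.* By Jensen's inequality and the update of the weights,
$$\frac\eta2\sum_ip_{j+1}^iI_j^i\le\ln\sum_ip_{j+1}^ie^{\eta I_j^i/2}=\ln\frac{Z_j}{Z_{j+1}}+\ln\sum_ip_j^ie^{\eta I_j^i/2-\eta D_j^i}.$$
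Applying (5) with $\lambda=\eta$ at each step of the block gives $\mathrm E_je^{\eta I_j^i/2-\eta D_j^i}\le1$. Since $\ln s\le s-1$, the last logarithm has nonpositive mean. The terms $\ln(Z_j/Z_{j+1})$ telescope to at most $\ln m$. ∎

The second says that no wrong model fits well on a block that ends at a large state. Below, $C$ denotes constants that depend only on $M$, $L$, $L_\mu$, $|f(0)|$, $\max_i|\mu^i(0)|$ and the growth constants of $l$ and $V$. We measure the noise in block $j$ by
$$\nu_j=1+\sum_k\big(|n_k|^2+|n_{\mathrm uk}|^2\big),\qquad\text{and put}\qquad\bar\nu=1+M(d_\mathrm{x}\sigma^2+d_\mathrm{u}\bar\sigma^2).$$
Gaussian fourth moments give $\mathrm E[\nu_j^2]\le3\bar\nu^2$. Iterating the Lipschitz bounds on $f$ and the policy at most $M$ times gives
$$|z_t|^2+|x_{t+1}|^2\le C(|x_k|^2+\nu_j)\qquad\text{for } k\le t\text{ in block } j. \tag{6}$$

**Lemma 3.4.** *On every sample path, and for every $i\ne i^*$,*
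$$|y_{j+1}|^2\le C\Big(\frac{b^2}{\Delta\bar\sigma^2}\,I_j^i+\kappa(\nu_j+\bar\nu)\Big).$$

*Proof.* Fix the path. Run block $j$ a second time from $y_j$, with the same policy, fresh noise, and excitation level $\bar\sigma$. Mark the second run by primes, so that $\mathrm E'\nu'=\bar\nu$. The two runs start at the same state, so the Lipschitz bounds give $|z_k-z_k'|^2\le C(\nu_j+\nu')$.

Using (3), $|z|\,h^i(z)\le b|g^i(z)|$ and $b\operatorname{Lip}(g^i)\le H$, we get
$$|z_k|\,h^i(z_k')\le b|g^i(z_k')|+H|z_k-z_k'|\le b|g^i(z_k)|+2H|z_k-z_k'| .$$
Square, sum over the block, and average over the second run. By (2),
$$M\Delta\bar\sigma^2\min_k|z_k|^2\le2b^2I_j^i+CH^2(\nu_j+\bar\nu).$$
Now apply (6) from the minimizing $k$ to the end of the block, and use $\kappa\ge1$. ∎

**Proof of Thm. 2.3.** By Ass. 2 and (6), the last sum in Lemma 3.1 is at most
$$C\sum_j\mathrm E\big[(|y_j|^2+\nu_j)\,\mathbf 1_{q_j\ne i^*}\big].$$
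We have $y_1=0$. For $j\ge2$, apply Lemma 3.4 to block $j-1$ with $i=q_j$. This is allowed because the lemma holds pathwise for all wrong models at once. With $\nu_0=0$, the sum is at most
$$\frac{Cb^2}{\Delta\bar\sigma^2}\sum_j\mathrm E\big[I_j^{q_{j+1}}\big]+C\kappa\sum_j\mathrm E\big[(\nu_{j-1}+\nu_j+\bar\nu)\,\mathbf 1_{q_j\ne i^*}\big]. \tag{7}$$

The first sum in (7) is at most $2\ln(m)/\eta$, by Lemma 3.3. The second is at most $C\bar\nu\tau(1+\ln m)$, by Cauchy–Schwarz and Prop. 3.2. Finally, since $\tau\ge8$ and $N\ge2$,
$$\sum_{k=1}^N\sigma_{\mathrm uk}^2\le M\bar\sigma^2\big(J+\tau\ln(1+N/\tau)\big)\le\frac4{\eta\Delta}(1+\ln m+4\ln N).$$
Substituting these bounds into Lemma 3.1 proves the theorem with
$$c=4L_\mathrm{u}d_\mathrm{u}+C\,\frac{b^2+\kappa\bar\nu}{\bar\sigma^2}. \tag{8}$$
∎

The ratio $\kappa$ has no counterpart in the published bound. It is unchanged when all the differences $g^i$ shrink by a common factor, so in that regime our bound has the published scaling $d_\mathrm{u}(\ln N+\ln m)/\Delta$. If instead $\Delta\to0$ with $H$ and $\bar\sigma$ fixed, our coefficient of $\ln m$ grows like $1/\Delta^2$. The coefficient of $\ln N$ contains neither $\kappa$ nor the published factor that is exponential in $M$.

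## 4 Conclusion

The regret bounds of MHJ follow, as stated, from one telescoping sum, because their excitation assumption admits no wrong model. With bounded excitation the problem is nontrivial, and logarithmic regret holds after two necessary changes to the tuning. The proof bounds the state at a wrong draw by the preceding prediction error of the drawn model, and sums these errors with the Hedge potential.

We have proved this second result for finite classes only. We do not treat S2 and S3 under bounded excitation, or the unnormalized excitation condition in App. F of MHJ.

## References

- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- J. P. Hespanha and A. S. Morse. Certainty equivalence implies detectability. *Systems & Control Letters*, 36:1–13, 1999.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.
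- M. Muehlebach, Z. He and M. I. Jordan. The sample complexity of online reinforcement learning: A multi-model perspective. *ICLR*, 2026. arXiv:2501.15910.
- M. Nakamura, K. Ito and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- H. Sun and A. Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026a.
- H. Sun and A. Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026b.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

## A Proof of Prop. 2.4

The proofs above do not depend on this appendix. Both examples have
$$f(x,u)=u,\qquad \sigma=\bar\sigma=\gamma=L_\mathrm{u}=1,\qquad M=2,\qquad \Delta=10^{-3}.$$
In both, Ass. 1 holds with equality and Ass. 2 is immediate. They also show that the assumptions of Thm. 2.3 can be met for every $m$, with $\kappa$ bounded.

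### A.1 The normalized score

Let $l=V=x^2$ and $\mu=0$. The wrong models are $f^i=u-\beta_ix$ with distinct $\beta_i\in[2,3]$. Their policies $\mu^i(x)=\beta_ix$ are optimal for them and destabilize $f$.

*Excitation.* From any initial state, $x_2$ has density at most $1/\sqrt{2\pi}$, so $\Pr(|x_2|\ge1)\ge1/5$. Independently, $\Pr(|n_{\mathrm u2}|\le1)\ge2/3$. On both events $|u_2|\le4|x_2|$, and hence $h^i(z_2)^2\ge4x_2^2/(1+17x_2^2)\ge2/9$. This gives (2).

*Regret.* Let $N=\lfloor\ln((m-1)/4)/(12\eta b^2)\rfloor$. Let $A_k$ be the event that $i_t\ne i^*$ and $|n_t|\le1$ for all $t<k$. On $A_k$, each increment of $s^i-s^{i^*}$ before time $k$ is
$$\frac{\beta_i^2x_t^2+2\beta_ix_tn_t}{1+|z_t|^2/b^2}\le9b^2+3b\le12b^2 .$$
So for $k\le N$, the conditional probability of $i_k=i^*$ on $A_k$ is at most $e^{12\eta b^2N}/(m-1)\le1/4$.

If $i_k\ne i^*$, then $x_{k+1}=\beta_{i_k}x_k+n_{\mathrm uk}+n_k$. By symmetry of the noise, the conditional mean of $x_{k+1}^2\mathbf 1_{|n_k|\le1}$ is then at least $\frac83x_k^2+\frac16$. Thus $\omega_k=\mathrm E[x_k^2\mathbf 1_{A_k}]$ satisfies $\omega_2\ge1/8$ and $\omega_{k+1}\ge2\omega_k$. We conclude that $R_N\ge2^{N-5}-N$, which grows as a positive power of $m$. ∎

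### A.2 The published schedule

Let $l=V=(x-1)^2$ and $\mu=1$. The wrong models are $f^i=(1-\beta_i)u$ with distinct $\beta_i\in[1,2]$, and their policies are $\mu^i=0$. MHJ do not require a policy to be optimal for its model.

*Excitation.* With probability at least $0.06$, we have $|n_{\mathrm u1}|\le1$, $|n_1|\le1$ and $\sigma_\mathrm{u}\le n_{\mathrm u2}\le2\sigma_\mathrm{u}$. Then $|x_2|\le3$ and $\sigma_\mathrm{u}\le u_2\le3$, so $h^i(z_2)^2\ge\sigma_\mathrm{u}^2/19$. This gives (2).

*Regret.* The variances (1) are at most $K(1/k+\ln(m)/k^2)$, with $K$ independent of $m$. Put
$$\delta=\frac1{24\eta},\qquad k_0=\Big\lceil\frac{4K}\delta\Big\rceil,\qquad N=\big\lfloor m^{\min\{1/4,\ \delta/(4K)\}}\big\rfloor .$$
For large $m$, the following three estimates hold.

1. The first $k_0$ variances are at most $2K\ln m$. So $\sum_{k\le k_0}n_{\mathrm uk}^2\le\delta\ln m$ with probability at least some $p_0>0$ independent of $m$.
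2. The remaining variances up to time $N$ sum to at most $\delta\ln(m)/2$. By Markov's inequality, $\sum_{k_0<k\le N}n_{\mathrm uk}^2\le\delta\ln m$ with probability at least $1/2$, independently of the first event.
3. Given excitations that satisfy both bounds, Kolmogorov's maximal inequality gives $\max_{k\le N}\big|\sum_{t\le k}n_{\mathrm ut}n_t\big|\le\delta\ln m$ with probability at least $1-2/(\delta\ln m)\ge1/2$.

Condition on noise sequences that satisfy all three bounds, an event of probability at least $p_0/4$. Until $i^*$ is first drawn we have $u_t=n_{\mathrm ut}$, and therefore
$$s_k^i-s_k^{i^*}=\sum_{t<k}\big(\beta_i^2n_{\mathrm ut}^2+2\beta_in_{\mathrm ut}n_t\big)\le12\delta\ln m=\frac{\ln m}{2\eta}.$$
Each such draw selects $i^*$ with probability at most $\sqrt m/(m-1)$. Since $N\le m^{1/4}$, with probability at least $1/2$ no draw up to time $N$ selects it.

Finally, $l(z_1)=1$ and $\mathrm E[l(z_{k+1})]=1+\sigma_{\mathrm uk}^2+\Pr(i_k\ne i^*)$. Hence $R_N\ge(N-1)p_0/8$, which grows as a positive power of $m$. ∎
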